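# Optimal Schedule-Ordered Ground Delay Programs under Airline Substitution with Ranked Private Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Ground Delay Program is planned before airlines rearrange their flights, but its cost is incurred afterward. This paper shows that the expected final cost can be minimized exactly, on any explicitly given scenario tree, over allocations that keep schedule order in every scenario and fix slots early enough to be swapped. The airborne delay cost is common to all flights. Private ground delay costs must rank the flights consistently over time, as linear costs do. One minimum cut solves the problem when the prior on private costs is a finite list. The problem is also polynomial for independent, finitely supported linear costs. Without schedule order it is NP-hard, even with one scenario.**

**The paper also bounds the tradeoff between adapting to forecasts and allowing swaps. Suppose that every $m$ consecutive flights include one of maximum duration, that no flight overtakes another more than $r$ positions ahead of it, and that ground delay is no more expensive than airborne delay. Then all slots can be made swappable across durations for at most the cost of $m+2r$ airborne aircraft per period. This bound is tight up to a factor $1-1/m$.**

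## I. Introduction

A Ground Delay Program (GDP) responds to a forecast shortage of landing capacity by assigning arrival slots and holding flights at their origins. Under Collaborative Decision Making (CDM), each airline then redistributes its flights over its own slots, using delay costs that the planner does not observe. The efficiency of a GDP is therefore determined by its *post-CDM* cost.

Stochastic ground-holding models, whether static [1], [2] or dynamic [3], [4], minimize the cost before substitution. Ramanujam and Balakrishnan [5] showed that this objective can mislead. A dynamic model fixes the slots of short flights late, so longer flights cannot use them, and the lost swaps can outweigh the benefit of a better forecast. They proposed a hybrid model whose slots remain swappable, and compared the post-CDM costs of the three models numerically. They left intermediate levels of aggregation, and frameworks that re-plan at capacity upgrades, for future study.

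The hybrid model still minimizes a pre-CDM cost. The known integrality and greedy-optimality results [2], [6]–[9] also concern costs known to the planner. Work that includes the airlines' response has compared selected procedures computationally [10], [11]. A recent study treats a different tradeoff, between adaptivity and the number of plan revisions [12]. Two questions raised by [5] thus remain. Can the post-CDM cost itself be minimized? How much must be paid for full flexibility?

This paper answers both for programs that respect Ration-by-Schedule, the equity standard of CDM [13], in every scenario.

- **Exact optimization.** For ranked private costs and a common airborne cost, the expected post-CDM cost is submodular. It can be minimized in polynomial time for listed priors and for independent, finitely supported linear costs, at any given level of aggregation from static to dynamic (Theorem 1). This appears to be the first exact polynomial algorithm for this objective.
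- **Equity and tractability.** The same problem is NP-hard if schedule order is dropped (Theorem 2).
- **The price of flexibility.** If ground delay is no more expensive than airborne delay, the price per period is bounded in terms of overtaking and the spacing of the longest flights. The bound is nearly tight, and does not involve the number of flights or scenarios (Theorem 3).

Section III shows that planning with homogeneous costs can lose an unbounded factor. It also solves the re-planning problem for linear costs and a single memoryless upgrade to unrestricted capacity.

Several ingredients are classical: priority rules for linear holding costs [14], Lindley's queue formula [15], and minimum-cut formulations of closure problems [16] and of scheduling with start-time dependent costs [17]. The new step is to show that schedule order makes the airlines' *optimal responses* representable in one cut problem.

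## II. Stochastic ground-holding with airline substitution

### A. Scenario trees and slots

There are $T$ periods, $n$ flights, and a finite set $Q$ of scenarios with positive probabilities. The capacity $c_t(q)$ is a nonnegative integer, and $\bar c_t=c_1+\dots+c_t$. As usual, the last period absorbs all remaining traffic: $c_T\ge n$.

For each integer $t$, the partition $\mathcal G_t$ of $Q$ groups the scenarios that cannot be told apart at time $t$. These partitions become finer as $t$ grows. A quantity is *known at time $t$* if it is constant on every cell of $\mathcal G_t$.

A scenario-dependent period $\tau$ has *notice* $\nu$ if, for every $t$, the event $\{\tau\le t\}$ is known at time $t-\nu$. Notice $\infty$ means that $\tau$ is constant. A flight of duration $d$ needs notice $d$, since it departs $d$ periods before it arrives.

Flights are numbered by scheduled arrival, $1\le a_1\le\dots\le a_n\le T$, with ties broken once and for all. Their durations are $d_f$, and $D=\max_f d_f$. A *program* is a vector $\tau=(\tau_1,\dots,\tau_n)$ of slots such that $a_k\le\tau_k\le T$ and $\tau_k$ has notice $d_k$. It is *ordered* if $\tau_1\le\dots\le\tau_n$ in every scenario. Its cumulative arrivals and airborne queue are

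$$N_t=|\{k:\tau_k\le t\}|,\qquad W_t=(W_{t-1}+N_t-N_{t-1}-c_t)^+,\qquad W_0=0 .$$

### B. Substitution and private costs

The flights are partitioned into *pools*, within which slots may be exchanged. A pool is typically an airline, or one duration class of an airline. Let $N^P_t=|\{k\in P:\tau_k\le t\}|$.

A *substitution* for $\tau$ is any program $\sigma$ with the same counts $N_t^P$ for every pool, period and scenario. This includes the swaps of [5], which are chosen once at the start. It also lets an airline choose its swaps as the forecast evolves.

A *cost profile* $\delta$ gives the cost $\delta_f(t)\ge0$ of postponing the arrival of flight $f$ from $t$ to $t+1$ by ground holding. Airborne delay costs $C_a$ per aircraft and period. The post-CDM cost is

$$Z(\tau,\delta)=\min_{\sigma}\ \mathbb E\sum_{f}\sum_{t=a_f}^{\sigma_f-1}\delta_f(t)\;+\;C_a\,\mathbb E\sum_{t=1}^T W_t ,\tag{1}$$

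where $\sigma$ ranges over substitutions. Substitution does not change $W_t$, and the minimum separates over pools. Airlines acting in their own interest therefore attain it.

The planner knows only a prior on $\delta$, which has finite mean and is independent of the scenario. Let $Z(\tau)$ be the prior expectation of (1).

A profile is *ranked* if each pool has a linear order $\succ$ such that

$$f\succ h\quad\Longrightarrow\quad\delta_f(t)\ge\delta_h(t)\ \text{ for all } t\ge\max(a_f,a_h).$$

The order is private and may vary between profiles. Arbitrary flight-specific linear costs are ranked. So are costs $\delta_f(t)=w_f\psi(t)$ with a common $\psi\ge0$, and the homogeneous, marginally non-decreasing costs of [5], [6].

### C. Post-CDM ground-holding model

Give each pool $P$ a notice $\nu_P\ge\max_{f\in P}d_f$. The *post-CDM ground-holding problem* is to minimize $Z$ over ordered programs in which every slot of $P$ has notice $\nu_P$. With $z_{k,t}(q)=\mathbf 1[\tau_k(q)\le t]$, it reads

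$$\begin{aligned}
\text{Minimize}\quad & Z(\tau)\\
\text{subject to}\quad & z_{k+1,t}(q)\le z_{k,t}(q)\le z_{k,t+1}(q), && (2)\\
& z_{k,t}(q)=0\ \text{ for } t<a_k,\qquad z_{k,T}(q)=1, && (3)\\
& z_{k,t}\ \text{ is known at time } t-\nu_P\ \text{ for } k\in P, && (4)\\
& z_{k,t}(q)\in\{0,1\}.
\end{aligned}$$

Table I lists the main cases. A hybrid solution of [5] fixes the number of arrivals in period $t$ by time $t-D$. Handing out its slots in schedule order therefore gives a feasible program for the second row.

| Design | Pools | Notice $\nu_P$ |
|---|---|---|
| Static | Airlines | $\infty$ |
| Fully flexible | Airlines | $D$ |
| Intermediate | Duration bands of each airline | Longest duration in the band |
| Dynamic, in schedule order | Equal-duration flights of each airline | That duration |

*Table I. Levels of aggregation covered by the model.*

### D. Properties of the post-CDM model

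*1) The airlines' response:* For $S\subseteq P$, let $A_t(S)=|\{f\in S:a_f\le t\}|$, and define

$$B_t(S)=\max_{0\le s\le t}\big[A_t(S)-A_s(S)-(N^P_t-N^P_s)\big].\tag{5}$$

This is the backlog of $S$ when its flights have first claim on the slots of the pool. The *priority rule* fills the pool's slots in period $t$ with the highest-ranked unassigned flights that have $a_f\le t$.

**Lemma 1.** *Let $\delta$ be ranked, and let all slots of $P$ have notice $\nu_P$. The priority rule is feasible and minimizes the ground cost of $P$ in every scenario. That cost equals*

$$\sum_{t=1}^{T-1}\int_0^\infty B_t(S_{t,\theta})\,d\theta,\qquad S_{t,\theta}=\{f\in P:a_f\le t,\ \delta_f(t)>\theta\}.\tag{6}$$

This cost is not even monotone in the slot times. Take a cheap flight scheduled at time 1 and an expensive flight scheduled at time 2. Their airline prefers slots $(2,5)$ to slots $(1,5)$, because the expensive flight cannot use slot 1.

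*2) Computational tractability:* In an ordered program, the event that a pool has received at least $i$ slots is described by a single variable. Write $P[i]$ for the $i$-th flight of $P$ in schedule order. Set $z_{P[i],s}=0$ for $i>|P|$, and $z_{k,s}=1$ for $k\le0$.

**Lemma 2.** *For an ordered program, in every scenario,*

$$B_t(S)=A_t(S)-\sum_{k\in P}z_{k,t}+\sum_{j=1}^{|P|}\ \max_{1\le s\le t} z_{P[j+A_s(S)],\,s},\tag{7}$$

$$W_t=\sum_{k=1}^n z_{k,t}-\sum_{k=1}^n\ \min_{0\le s\le t} z_{k-\bar c_t+\bar c_s,\,s}.\tag{8}$$

Every maximum has a positive sign and every minimum a negative sign. This yields the main result. In statements about running time, the data are rational and the scenario tree is part of the input.

**Theorem 1.** *Consider the post-CDM ground-holding problem with any scenario tree, pools and notices, and a prior supported on ranked profiles.*

*(a) The feasible vectors $z$ are closed under componentwise minimum and maximum, and $Z$ is submodular on them.*

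*(b) If the prior is a list of $R$ profiles with their probabilities, an optimal program is found by one minimum cut in a network with $O(R|Q|Tn^2)$ nodes and $O(R|Q|T^2n^2)$ arcs.*

*(c) If $\delta_f(t)=w_f\psi(t)$, where $\psi\ge0$ is known and the $w_f\ge0$ are independent with listed finite distributions, an optimal program can be found in polynomial time.*

Part (b) allows any correlation between flights and between airlines. Part (c) is exact although the prior may have exponentially many profiles. In neither case does an airline report its realized costs.

*3) Equity:* Schedule order is normally imposed for fairness. It is also what makes the problem tractable.

**Theorem 2.** *If programs need not be ordered, minimizing $Z$ is NP-hard. This holds with one scenario, equal durations, airlines as pools, and a listed prior of linear costs with rates in $\{0,1\}$.*

*4) The price of flexibility:* Call a flight *long* if $d_f=D$. The schedule has *spacing* $m$ if every $m$ consecutive flights include a long one. A program is *$r$-ordered* if $\tau_j\le\tau_k$ in every scenario whenever $k>j+r$. Thus $0$-ordered means ordered.

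An $r$-ordered program may fix each slot at the last moment that its own flight permits. Its cost (1) credits the airlines with every feasible substitution, including those between different durations.

**Theorem 3.** *(a) Suppose the schedule has spacing $m$. For every $r$-ordered program $\tau$ there is an ordered program $\hat\tau$, all of whose slots have notice $D$, such that*

$$Z(\hat\tau,\delta)\le Z(\tau,\delta)+C_a(m+2r)T$$

*for every choice of pools and every profile with $0\le\delta_f(t)\le C_a$, ranked or not.*

*(b) For all $m\ge2$, $r\ge0$ and $\varepsilon>0$, there is an instance with spacing $m$, a common linear ground cost below $C_a$, and an $r$-ordered program $\tau$ with the following property. Every program whose slots all have notice $D$ costs at least*

$$Z(\tau)+(1-\varepsilon)(1-1/m)\,C_a(m+2r)T .$$

Taking prior expectations in (a) gives a guarantee against programs outside the model.

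**Corollary 1.** *Suppose the schedule has spacing $m$ and all profiles satisfy $\delta_f(t)\le C_a$. Let $\tau^*$ be optimal for the fully flexible design. Then $Z(\tau^*)\le Z(\tau)+C_a(m+2r)T$ for every $r$ and every $r$-ordered program $\tau$.*

Dynamic solutions are known to treat flights unequally according to duration [4], [5], [9]. Corollary 1 shows that, when long flights are frequent, any large advantage over fully flexible programs requires substantial overtaking. In that regime the tradeoff of [5] can be large only if schedule order is given up.

## III. Case studies

Both cases are analytical.

### A. Planning with homogeneous costs

One might hope to account for CDM by tuning the homogeneous ground cost in an existing model. This fails even when all flights have the same cost distribution.

**Proposition 1.** *For every integer $J\ge2$ there is an instance with one airline, $O(J\log J)$ flights of equal duration, and i.i.d. linear costs with the following property. For every $\gamma>0$, every program minimizing the pre-CDM cost with homogeneous ground rate $\gamma$ has $Z\ge1$. Some static ordered program has $Z\le3/J$.*

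The same conclusion holds when the pre-CDM minimization is restricted to static or hybrid solutions.

### B. Re-planning at a capacity upgrade

In a *single-upgrade tree*, the scenario is a period $\Theta\in\{1,\dots,T\}$ that is observed when it occurs. Capacity follows a fixed profile before $\Theta$, and is at least $n$ from $\Theta$ onward.

Under *re-planning*, the planner issues a constant program $x$, and the airlines choose a constant substitution $x'$. At the upgrade, all flights still on the ground are released, as in the early-cancellation models of [9]. Flight $f$ then arrives at

$$\rho_f(x')=\min\{x'_f,\ \max\{a_f,\Theta+d_f\}\}.$$

Durations do not restrict the swaps, and each flight responds to the upgrade as quickly as its own duration allows.

**Theorem 4.** *Consider a single-upgrade tree.*

*(a) For any program $\tau$, let $x$ be its value in scenario $\Theta=T$. For every cost profile $\delta$, re-planning from $x$ with optimal substitutions costs at most $Z(\tau,\delta)$.*

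*(b) Suppose that $\Pr(\Theta>t)=\beta^t$ for $0\le t<T$, where $0<\beta<1$, and that $a_f\ge d_f$ for all $f$. Let costs be linear, with a prior as in Theorem 1(b) or 1(c). Then the best ordered $x$ for re-planning can be computed in polynomial time. Its expected cost is at most $Z(\tau)$ for every program $\tau$ that is ordered in scenario $\Theta=T$.*

In this setting the tradeoff disappears. No assumption on spacing is needed, and the competing program may reorder flights freely after the upgrade.

## IV. Conclusions

For ordered programs with ranked private costs, the two steps of a GDP can be optimized together. The resulting problem is submodular at every level of aggregation, and is a minimum cut for a listed prior. Dropping schedule order makes it NP-hard. When ground delay is no more expensive than airborne delay, full flexibility costs at most $C_a(m+2r)$ per period against any $r$-ordered program.

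The algorithms take the pools and the scenario tree as given. They do not cover cancellations, Compression, or costs whose ranking changes over time. Flight-specific airborne rates are covered only approximately: if they lie in $[C_a,\kappa C_a]$, the cost of each program lies between $Z$ and $\kappa Z$, so Theorem 1 gives a $\kappa$-approximation. The size of the gains on operational data has not been measured here.

## Appendix: Proofs

The proofs use Lindley's formula, which follows by induction: the recursion $y_t=(y_{t-1}+u_t)^+$ with $y_0=0$ has the solution $y_t=\max_{0\le s\le t}\sum_{i=s+1}^t u_i$. In particular,

$$W_t=\max_{0\le s\le t}\,[N_t-N_s-\bar c_t+\bar c_s],\tag{9}$$

$$B_t(S)=\big(B_{t-1}(S)+A_t(S)-A_{t-1}(S)-N^P_t+N^P_{t-1}\big)^+.\tag{10}$$

### Proof of Lemma 1

*Feasibility.* Since $\tau_k\ge a_k$, we have $N_t^P\le A_t(P)$. The rule therefore always finds enough eligible flights, and it assigns all of them by period $T$. The set assigned by period $t$ is determined by $N^P_1,\dots,N^P_t$, which are known at time $t-\nu_P$. Each flight thus receives notice $\nu_P\ge d_f$.

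*Lower bound.* Fix a scenario and any substitution $\sigma$. Let $H_t=\{f\in P:a_f\le t<\sigma_f\}$. The ground cost of the pool is

$$\sum_{t=1}^{T-1}\sum_{f\in H_t}\delta_f(t)=\sum_{t=1}^{T-1}\int_0^\infty|H_t\cap S_{t,\theta}|\,d\theta .$$

A flight scheduled in $(s,t]$ that is not in $H_t$ uses one of the pool's $N_t^P-N_s^P$ slots in $(s,t]$. Hence $|H_t\cap S|\ge B_t(S)$ for every $S\subseteq P$, and (6) is a lower bound.

*Equality.* Let $S$ consist of the $i$ highest-ranked flights, for some $i$. The priority rule gives a slot to a flight outside $S$ only when no eligible flight of $S$ remains. Thus $|H_t\cap S|$ satisfies (10), and equals $B_t(S)$.

Because $\delta$ is ranked, $S_{t,\theta}=S\cap\{f:a_f\le t\}$ for one such set $S$. Removing flights with $a_f>t$ from $S$ changes neither $H_t\cap S$ nor $B_t(S)$. The rule therefore attains (6). ∎

### Proof of Lemma 2

By (5),

$$B_t(S)=A_t(S)-N_t^P+M,\qquad M=\max_{0\le s\le t}\,[N_s^P-A_s(S)].$$

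The term $s=0$ is zero, so $M\in\{0,\dots,|P|\}$. For $j\ge1$, we have $M\ge j$ exactly when $N^P_s\ge j+A_s(S)$ for some $s\in\{1,\dots,t\}$. In an ordered program, $N_s^P\ge i$ is equivalent to $z_{P[i],s}=1$. Summing the indicators of $M\ge j$ gives (7).

By (9),

$$N_t-W_t=\min_{0\le s\le t}[N_s+\bar c_t-\bar c_s]\in\{0,\dots,n\}.$$

This number is at least $k$ exactly when $N_s\ge k-\bar c_t+\bar c_s$ for all $s\in\{0,\dots,t\}$. In an ordered program, that means $z_{k-\bar c_t+\bar c_s,s}=1$ for all such $s$. Summing over $k$ gives (8). ∎

### Proof of Theorem 1

Enforce (4) by identifying the variables that it requires to be equal. Every remaining constraint fixes a variable or has the form $z_i\le z_j$. The feasible set is nonempty, since it contains $\tau\equiv T$.

**Part (a).** Constraints of this form are preserved by componentwise minimum and maximum. On binary vectors, a function $g(z)=\max_{i\in I}z_i$ satisfies

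$$g(z\vee z')=\max\{g(z),g(z')\},\qquad g(z\wedge z')\le\min\{g(z),g(z')\}.$$

It is therefore submodular. Symmetrically, $-\min_{i\in I}z_i$ is submodular.

By Lemmas 1 and 2, the cost for a fixed scenario and profile is an affine function plus a nonnegative combination of such functions. Taking expectations preserves submodularity.

**Part (b).** For each profile, pool and period, $S_{t,\theta}$ takes at most $|P|$ nonempty values as $\theta$ varies, and $B_t(\emptyset)=0$. The integral in (6) is thus a sum of at most $|P|$ terms with nonnegative coefficients. Substituting (7) and (8) writes $Z$ as an affine function, plus $O(R|Q|Tn^2)$ maxima with nonnegative coefficients, minus $O(|Q|Tn)$ minima with nonnegative coefficients. Each maximum or minimum has at most $T+1$ arguments.

Replace each maximum by a new binary variable constrained to be at least each of its arguments. Replace each minimum by a new binary variable constrained to be at most each of its arguments. Because of the signs, minimizing over the new variables recovers $Z$.

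What remains is to minimize a linear function $\sum_i\gamma_iv_i$ of binary variables subject to fixed values and inequalities $v_i\le v_j$. Following [16], construct a network as follows.

1. Create a node for each variable. Identify the constant 1 with the source and the constant 0 with the sink.
2. For each inequality $v_i\le v_j$, add an arc $i\to j$ of infinite capacity.
3. If $\gamma_i>0$, add an arc from $i$ to the sink of capacity $\gamma_i$. If $\gamma_i<0$, add an arc from the source to $i$ of capacity $-\gamma_i$.

Set $v_i=1$ on the source side of a cut. Finite cuts then correspond exactly to feasible vectors, and the capacity of a cut differs from the objective by a constant. The network has the stated size.

**Part (c).** We use the following result [18, Section 6]. A submodular function given by a value oracle can be minimized in polynomial time over a family of sets closed under union and intersection. The family must be specified by its least and greatest members and, for each element, the least member containing it. Here these data are obtained by following the implications in (2) and (3). It remains to evaluate $Z$ exactly.

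Put $S_\theta=\{f\in P:w_f>\theta\}$. Then (6) equals

$$\sum_{t=1}^{T-1}\psi(t)\int_0^\infty B_t(S_\theta)\,d\theta .$$

The distribution of $S_\theta$ changes only at the listed values of the weights, so polynomially many values of $\theta$ suffice.

Fix $\theta$, a pool and a scenario. The increments $A_t(S_\theta)-A_{t-1}(S_\theta)$ are independent across periods, and each is a sum of independent Bernoulli variables. Their distributions are computed by convolution. Recursion (10) then gives the distribution of $B_t(S_\theta)$ on $\{0,\dots,|P|\}$, one period at a time. All these probabilities have a common denominator equal to the product of the denominators of the Bernoulli probabilities, so their encoding length is polynomial. The airborne term is evaluated directly. ∎

### Proof of Theorem 2

In *broadcast scheduling* there are $M$ pages and a list of requests. Each request has a page, a release period and a multiplicity. One page may be broadcast in each period. A request waits until the first broadcast of its page at or after its release. Minimizing the average wait is NP-hard [19]. (Requiring service strictly after release only shifts the schedule and the objective by one.)

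While requests are outstanding, an optimal schedule serves at least one in every period. It therefore clears all requests within $M$ periods if no new ones appear. Longer gaps between releases can be shortened to $M$, so the last release period $H$ may be assumed polynomially bounded.

Construct a GDP with one scenario and unit durations as follows.

- Let $T=H+M$ and $C_a=T$. Capacity is 1 in every period before $T$.
- Create an airline for each page. Give it one flight for each request for that page, scheduled at the release period, and $T$ spare flights scheduled in period 1.
- The prior selects one request flight, with probability proportional to its multiplicity. That flight has cost rate 1 and all others have rate 0.

By Lemma 1, the selected flight takes its airline's first slot at or after its scheduled period. The expected ground cost is thus the average wait when each slot is read as a broadcast of its owner's page.

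An optimal broadcast schedule ends by period $T-1$. Implement it with spare flights, and put all other flights in period $T$. There is no airborne delay, so $\min Z$ is at most the broadcast optimum.

Conversely, the program $\tau\equiv T$ costs less than $T$, whereas any airborne delay costs at least $T$. An optimal program therefore has at most one slot in each period before $T$. Read its slots as broadcasts, and modify them as follows. In the $M$ periods $H,\dots,T-1$, keep only the first broadcast of each page. Give each page absent from these periods one of the free periods among them. Delete the broadcasts in period $T$.

No request is released after $H$, so no wait increases. The result is a valid broadcast schedule with average wait at most $\min Z$. The two optima are equal. ∎

### Proof of Theorem 3

**Part (a).** Put $\Delta=m+2r$.

*1) Construction.* Let $U_t$ be the largest $k\ge0$ such that $\tau_1,\dots,\tau_k\le t$. Let $\hat N_t(q)$ be the minimum of $U_t$ over the cell of $\mathcal G_{t-D}$ containing $q$. As $t$ grows, $U_t$ does not decrease and the cells shrink, so $\hat N_t$ does not decrease. Also, $\hat N_T=n$. Define

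$$\hat\tau_k=\min\{t:\hat N_t\ge k\}.$$

These slots are ordered and have notice $D$. Since $\hat N_t\le U_t$, we have $\hat\tau_k\ge\tau_k\ge a_k$. Thus $\hat\tau$ is a program, with cumulative arrivals $\hat N_t$.

*2) Difference in arrivals.* We claim that $e_t=N_t-\hat N_t$ lies in $[0,\Delta]$. Nonnegativity follows from $\hat\tau\ge\tau$.

Fix $t$ and a cell of $\mathcal G_{t-D}$. The set of long flights with $\tau_f\le t$ is the same throughout the cell. Let $\ell$ be the first long flight with $\tau_\ell>t$, or $n+1$ if there is none. Let $\ell'$ be the last long flight before $\ell$, or 0 if there is none. The spacing gives $\ell-\ell'\le m$.

In every scenario of the cell, $r$-ordering implies that all flights $j<\ell'-r$ have arrived by $t$. Hence $\hat N_t\ge\ell'-r-1$. It also implies that neither $\ell$ nor any $k>\ell+r$ has arrived, so $N_t\le\ell+r-1$. These bounds are trivial when $\ell'=0$ and $\ell=n+1$, respectively. Subtracting proves the claim.

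*3) Airborne cost.* By (9), the queue of $\hat\tau$ satisfies

$$\hat W_t=\max_{0\le s\le t}[N_t-N_s-\bar c_t+\bar c_s-e_t+e_s]\le W_t+\Delta-e_t.\tag{11}$$

*4) Ground cost.* Let $\sigma$ be an optimal substitution for $\tau$. We construct a substitution $\hat\sigma$ for $\hat\tau$, using the longest-first idea of Ration-by-Distance [9].

List the flights of each pool by nonincreasing duration. In period $t$, give the pool's $\hat N^P_t-\hat N^P_{t-1}$ slots to the first unassigned flights in the list that have $\sigma_f\le t$. There are $N^P_t-\hat N^P_{t-1}$ such flights. This is enough, because $\hat N_t^P\le N_t^P$.

We check by induction on $t$ that $\{\hat\sigma_f\le t\}$ is known at time $t-d_f$. This event is determined by the number of slots in period $t$ and by the events $\{\sigma_h\le t\}$ and $\{\hat\sigma_h\le t-1\}$, for flights $h$ listed no later than $f$. The number of slots is known at time $t-D$. Each of the events is known at time $t-d_h\le t-d_f$. Hence $\hat\sigma$ is a substitution.

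By construction $\hat\sigma_f\ge\sigma_f$, and in every scenario

$$\sum_f(\hat\sigma_f-\sigma_f)=\sum_{t=1}^T e_t .$$

The ground cost therefore rises by at most $C_a\sum_te_t$. By (11), the airborne cost rises by at most $C_a\sum_t(\Delta-e_t)$. The total increase is at most $C_a\Delta T$.

**Part (b).**

*1) Instance.* Fix $p\in(0,1)$ and a multiple $b$ of $m$ with $b>m+2r$. There are $n=bT$ flights, each with ground cost rate $w=pC_a$. Flights whose numbers are multiples of $m$ have duration 2, and the others have duration 1. Set $a_f=\min\{t\ge1:f\le tb+m+r\}$.

For $1\le t<T$, let $I_t$ be the set of duration-1 flights numbered in $[tb-r,\ tb+m+r]$. Its size is

$$h=m+2r-1-2\lfloor r/m\rfloor\ \ge\ (1-1/m)(m+2r).$$

Let $\xi_1,\dots,\xi_{T-1}$ be independent Bernoulli variables of mean $p$, with $\xi_t$ revealed at time $t-1$. Put $F_0=\emptyset$, let $F_T$ contain all flights, and for $1\le t<T$ define

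$$F_t=\begin{cases}\{1,\dots,tb\}\setminus I_t,&\xi_t=0,\\ \{1,\dots,tb\}\cup I_t,&\xi_t=1.\end{cases}$$

These sets are nested because $b>m+2r$. Set $c_t=|F_t|-|F_{t-1}|$ for $t<T$, and $c_T=n$.

*2) The adaptive program.* Let $\tau_f=\min\{t:f\in F_t\}$, which is at least $a_f$. Membership in $F_t$ is deterministic for long flights and is known at time $t-1$ for the others. Hence $\tau$ is a program.

If $\xi_t=0$, then $F_t$ contains all flights below $tb-r$ and none above $tb$. If $\xi_t=1$, it contains all flights below $tb+m$ and none above $tb+m+r$. In both cases, $k\in F_t$ and $j<k-r$ imply $j\in F_t$. Thus $\tau$ is $r$-ordered. Its cumulative arrivals equal $\bar c_t$ for $t<T$, and it has no airborne delay.

*3) Programs with notice 2.* Take any such program, with counts $N_t$ and queues $W_t$. Let $\lambda_t$ be the capacity it leaves unused in period $t$, so that $\bar c_t-N_t=\sum_{u\le t}\lambda_u-W_t$. Substitution does not affect identical linear costs. The excess over $Z(\tau)$ is therefore

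$$\mathbb E\sum_{t<T}\big[w(\bar c_t-N_t)+C_aW_t\big]=\mathbb E\sum_{t<T}\big[w(T-t)\lambda_t+(C_a-w)W_t\big].\tag{12}$$

Every term on the right is nonnegative. The quantity

$$y=W_{t-1}+N_t-N_{t-1}-(c_t-h\xi_t)$$

depends only on $\xi_1,\dots,\xi_{t-1}$. Moreover, $W_t=(y-h\xi_t)^+$ and $\lambda_t=(h\xi_t-y)^+$. Conditionally on $y$, the expected $t$-th term on the right of (12) is at least

$$C_a\big[p^2(T-t)(h-y)^++(1-p)^2y^+\big].$$

Since $(h-y)^++y^+\ge h$, this is at least $(1-p)^2C_ah$ whenever $T-t\ge p^{-2}$. The excess is thus at least $(1-p)^2C_ah\,(T-p^{-2}-1)$. Choose $p$ small and then $T$ large. ∎

### Proof of Proposition 1

Let $\eta=\lceil1+2\log_2J\rceil$, $T=2J+2$ and $C_a=5/2$. Schedule a bank of $\eta$ flights in each of the periods $1,3,\dots,2J-1$, and a final bank of one flight in period $2J+1$. All durations are 1. The cost rates are independent and uniform on $\{0,2\}$.

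Even periods have capacity $n$. In an odd period, capacity equals the size of the bank, except for a possible shortfall of one. The shortfall has probability $1/(JC_a)$ for each of the first $J$ banks, and $2/(JC_a)$ for the last. Shortfalls are independent and are revealed only when they occur.

Consider the pre-CDM objective with ground rate $\gamma$. Holding any flight of a bank costs at least $\gamma$. Holding none causes an expected airborne cost of at least $1/J$ in that period, or $2/J$ for the last bank. These bounds are attained by holding one flight for one period, or by holding nothing. Both actions are available to static, hybrid and dynamic models, so an optimal solution takes a cheaper one for each bank.

If $\gamma<2/J$, the last flight is held. No earlier slot is eligible for it, so $Z\ge1$. If $\gamma\ge2/J$, no flight of the first $J$ banks is held, and the expected airborne cost is at least 1.

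Now hold only the last flight of each of the first $J$ banks, for one period. This program is static and ordered. The airline passes each delay to the cheapest flight of the bank, at expected cost $2\cdot2^{-\eta}\le J^{-2}$. Hence $Z\le J\cdot J^{-2}+2/J=3/J$. ∎

### Proof of Theorem 4

For $t\ge a_f$, the definition of $\rho$ gives

$$\rho_f(x')>t\iff x'_f>t\ \text{ and }\ \Theta>t-d_f.\tag{13}$$

In particular, $\rho_f(x')$ has notice $d_f$.

**Part (a).** Let $\sigma$ be an optimal substitution for $\tau$, and let $x'$ be its value in scenario $\Theta=T$. Then $x'$ is a constant substitution for $x$.

If $\Theta>t-d_f$, the actual scenario cannot be distinguished from scenario $T$ at time $t-d_f$. In that case, $\sigma_f>t$ exactly when $x_f'>t$. Together with (13), this gives $\rho_f(x')\le\sigma_f$ in every scenario, so the ground cost does not increase.

For $t<\Theta$, the programs $\tau$, $\sigma$, $x$, $x'$ and $\rho(x')$ have the same cumulative arrivals, and hence the same airborne queue. For $t\ge\Theta$, all their queues are empty. The airborne cost is unchanged, which proves (a).

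**Part (b).** By (13), the expected ground cost of $\rho(x')$ equals the ground cost of the constant program $x'$ under the profile

$$\tilde\delta_f(t)=\delta_f(t)\Pr(\Theta>t-d_f).$$

The airborne cost of $\rho(x')$ equals that of $x$. For linear costs $\delta_f(t)=w_f$ and $a_f\le t<T$, the assumptions give

$$\tilde\delta_f(t)=\big(w_f\beta^{-d_f}\big)\,\beta^{t}.$$

This profile is ranked by the adjusted weights $w_f\beta^{-d_f}$, and the adjustment preserves both listed and independent priors. For constant $x$, the optimal substitution in Lemma 1 is constant. The cost of re-planning from $x$ is therefore exactly $Z(x,\tilde\delta)$.

Theorem 1, with every notice equal to $\infty$, minimizes its prior expectation over ordered $x$ in polynomial time. The comparison with programs that are ordered in scenario $T$ follows from (a). ∎
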